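# With Many Weak Anchors, the Marginal Polytope Saves Exactly One Moment Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Horng and Sontag (2015) recover moments of binary latent variables from noisy anchors by minimizing a KL objective over the marginal polytope or a relaxation of it. We determine how much these constraints can help. Consider $m$ latent variables with symmetric anchors of small known correlation $\rho$, and the worst-case mean squared error from $N$ samples, averaged over moments of a fixed order $K\ge2$. Suppose that $C\rho^{-2K}(\log s)^{K+1}\le N\le cm$, for constants depending on $K$. Then every linear programming relaxation of size $s$ has error of order $\rho^{-2K}/N$, as does unconstrained inversion. The exact marginal polytope has error of order $\rho^{-2(K-1)}/N$. The minimax error has order $\rho^{-2}/N$, and a semidefinite program attains it. In this regime the marginal polytope estimator is therefore rate-optimal for pairs and suboptimal at every higher order. We also give versions of the bounds for misspecified anchors.

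## 1 Introduction

An anchor is an observation whose only parent is a single latent variable. When noise rates are known, moments of the anchors can be converted into moments of the latent variables. This is the first step of anchored discrete factor analysis (Halpern et al., 2015). The conversion amplifies noise: each variable in a moment costs a factor $\rho^{-2}$ in variance.

Halpern et al. counter this by requiring all recovered tables to come from one distribution. They find experimentally that tighter outer bounds on the marginal polytope give better models, and that the exact polytope is much the slowest to use. Two questions follow. Could a well-designed small linear program give the same benefit? And how far is the exact polytope from the best possible estimator? We answer both when the anchors are weak and numerous, with error averaged over moments.

**Contributions:**

- We show that no relaxation of size $s$ improves on unconstrained inversion by more than a constant factor once $N\rho^{2K}\ge C(\log s)^{K+1}$. A version of this holds at every smoothed latent distribution.
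- We show that for $N\le m$ the marginal polytope improves the error bound by a factor $\rho^2$, which is the cost of one moment order.
- We construct distributions on which it saves no more than this, for every $K\ge3$ and $\rho^{2-2K}\log m\le N\le cm$. On these examples the estimator gives up accuracy at order $K$ to fit noise at order two.
- We give an efficient estimator whose error is at most quadratic in the order, and which is minimax at each fixed order for $\rho^{-2}\le N\le m$.

**Road map:**

- Section 2 defines the task.
- Sections 3 and 4 treat relaxations and the exact polytope.
- Section 5 gives the optimal estimator.
- Section 6 compares the rates and treats model error. All proofs are in the appendices.

## 2 The anchored moment recovery task

**Notation:** Fix $K\ge2$ and $m\ge2K$. The positive constants $C,c,\rho_0$ depend only on $K$, and $C,c$ may change between lines. For a point $y\in\mathbb R^m$, write $y_S=\prod_{i\in S}y_i$. Moment vectors are indexed by sets with $1\le|S|\le K$. Put

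$$\langle u,v\rangle_{(k)}=\binom mk^{-1}\sum_{|S|=k}u_Sv_S,\qquad \|u\|_{(k)}^2=\langle u,u\rangle_{(k)}.$$

**Anchors:** The latent vector $Y\in\{\pm1\}^m$ has an arbitrary law $P$, with moments $\mu_S=\mathbb E Y_S$. Independently for each $i$, the anchor $A_i$ copies $Y_i$ with probability $\rho$ and otherwise equals an independent uniform sign $\epsilon_i$. We assume $0<\rho\le\rho_0$ unless stated otherwise.

We observe $N$ independent anchor vectors, with empirical moments $a$. Thus $\mathbb Ea=R\mu$, where $(R\nu)_S=\rho^{|S|}\nu_S$. We also use $Y,A,\epsilon$ for the $N\times m$ sample matrices, with rows indexed by $t$. The empirical moments of $Y$ are $\bar\mu$, and

$$\tau=\|A-\rho Y\|_{\rm op}/\sqrt{Nm}.$$

**Constraints:** The marginal polytope $\mathcal M$ is the set of moment vectors of all laws on $\{\pm1\}^m$.

**Definition 1.** A set has *size $s$* if it equals $\{\nu:(\nu,z)\in\mathcal L\text{ for some }z\in\mathbb R_{\ge0}^s\}$ for an affine subspace $\mathcal L$. A *relaxation* is such a set $\mathcal P\supseteq\mathcal M$, chosen before seeing the data, on which all $|\nu_S|\le1$.

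This covers linear programs with $s$ inequalities and any number of auxiliary variables. The local consistency and cycle relaxations have polynomial size, and $\mathcal M$ has size $2^m$. Every relaxation is bounded and full-dimensional, so $s>m$.

**Estimator:** Following Equation 4 of Halpern et al., let $\hat\mu^{\mathcal P}$ be any minimizer over $\nu\in\mathcal P$ of

$$\sum_{1\le|Z|\le K}D_{KL}\big(\text{table of }a\text{ on }Z\ \big\|\ \text{table of }R\nu\text{ on }Z\big).\tag{1}$$

The *risk* of an estimator $\hat\mu$ is $\mathbb E\|\hat\mu-\mu\|_{(K)}^2$. Unconstrained inversion, $R^{-1}a$, has risk at most $\rho^{-2K}/N$.

Averaging over sets is necessary for any worst-case gain. The uniform law and the law with density $1+\varepsilon y_S$ give anchor laws with $\chi^2$-divergence $\varepsilon^2\rho^{2|S|}$. So for one prescribed moment of order $K$, every estimator has worst-case squared error at least $c\min(1,\rho^{-2K}/N)$.

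## 3 Recovering moments over relaxations

### 3.1 Previous work – projection and extension complexity

Chaganty and Liang (2014) prove consistency with a separate simplex constraint for each table. Vinterbo (2018) analyzes unconstrained inversion for this noise model. Dwork, Nikolov and Talwar (2015) show that projection onto convex relaxations reduces the average error of marginals perturbed by independent Gaussian noise. Chandrasekaran and Jordan (2013) study how the tightness of a relaxation affects Gaussian denoising. In our problem the errors in different moments are dependent, and (1) weights the orders very unequally.

The closest lower bound is due to Fawzi (2021). A polytope that contains the $m\times m$ density matrices and has at most twice their Gaussian width must have size $\exp(\Omega(m^{1/3}))$. We borrow his truncation and hypercontractivity argument, and use it to prove that a specific random point is exactly feasible.

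### 3.2 Small linear programs – no gain

Call $P$ *$\gamma$-smoothed* if it is obtained from some law by independently replacing each coordinate, with probability $\gamma$, by a uniform sign.

**Theorem 1.** *Let $\mathcal P$ be a relaxation of size $s$.*

1. *For every $P$ and $k\le K$, $\mathbb E\|\hat\mu^{\mathcal P}-\mu\|_{(k)}^2\le C\rho^{-2k}/N$.*
2. *If $P$ is $\gamma$-smoothed and $N(\gamma\rho)^{2K}\ge C(\log s)^{K+1}$, the risk of $\hat\mu^{\mathcal P}$ is at least $\rho^{-2K}/(2N)$.*
3. *If $P$ is uniform and $N\rho^{2K}\ge C(\log s)^{K+1}$, then $\hat\mu^{\mathcal P}=R^{-1}a$ with probability at least $0.99$.*

## 4 Recovering moments over the marginal polytope

### 4.1 Upper bound – one order is saved

**Theorem 2.** *For every $P$, every $N$ and $2\le k\le K$,*

$$\mathbb E\|\hat\mu^{\mathcal M}-\mu\|_{(k)}^2\le C\rho^{2-2k}\Big(\frac1N+\frac1{\sqrt{Nm}}\Big).$$

*Moreover, $\|\hat\mu^{\mathcal M}-\bar\mu\|_{(k)}^2\le C\rho^{2-2k}\tau^2$ for arbitrary sign matrices $Y,A$.*

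The first bound beats inversion whenever $N\ll m\rho^{-4}$. At orders two and above, most of the noise in $a$ consists of products of several anchor errors. These products are nearly orthogonal to the moments of every true distribution.

### 4.2 Lower bound – only one order is saved

One might hope that global consistency saves a further factor $\rho^2$ at each order. Our main construction rules this out.

**Theorem 3.** *If $\rho^{2-2K}\log m\le N\le cm$, there is a law $P$ under which the risk of $\hat\mu^{\mathcal M}$ is at least $c\rho^{2-2K}/N$.*

The reason is a mismatch of scales. A distribution can improve the normalized objective by about $\rho^2/N$ by aligning itself with the realized noise. Squared error $D$ at order $K$ costs only about $\rho^{2K}D$. We build a competitor that nearly agrees with the truth below order $K$ and has more room to align with the noise.

## 5 Recovering moments by denoising

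The loss in Theorem 3 can be avoided by denoising before forming moments.

> **Algorithm 1.** Input: the anchor matrix $A$ and $\rho$.
>
> 1. Find $\tilde Y\in[-1,1]^{N\times m}$ minimizing $\|A-\rho\tilde Y\|_{\rm op}$.
> 2. Return $\tilde\mu_S=\frac1N\sum_t\prod_{i\in S}\tilde Y_{ti}$.

Step 1 is a semidefinite program. The output lies in $\mathcal M$, since it describes a mixture of product distributions.

**Theorem 4.** *For any $\rho\in(0,1]$, $k\le m/2$ and sign matrices $Y,A$, we have $\|\tilde\mu-\bar\mu\|_{(k)}^2\le8k^2\tau^2/\rho^2$. Under the anchor model, with an absolute constant $C_0$,*

$$\mathbb E\|\tilde\mu-\mu\|_{(k)}^2\le \frac{C_0k^2}{\rho^2}\Big(\frac1N+\frac1m\Big).$$

*If $N\rho^2\ge1$, every estimator has worst-case risk at least $c\rho^{-2}/N$.*

The upper bound uses the telescoping argument familiar from counting lemmas for dense graphs. Boedihardjo, Strohmer and Vershynin (2022) prove a related principle for conditional expectations: second-order error controls average error at all higher orders.

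## 6 Putting it all together

Suppose that

$$C\rho^{-2K}(\log s)^{K+1}\le N\le cm.\tag{2}$$

Theorems 1–4 then give matching upper and lower bounds.

| Method | Worst-case risk, up to constants |
|---|---|
| Objective (1), any relaxation of size $s$ | $\rho^{-2K}/N$ |
| Objective (1), marginal polytope | $\rho^{-2(K-1)}/N$ |
| Algorithm 1, and the minimax risk | $\rho^{-2}/N$ |

For example, take $N=\lfloor cm\rfloor$ and $\rho=m^{-1/(4K)}$. Every relaxation of size up to $\exp(c'm^{1/(2K+2)})$ loses a polynomial factor to the marginal polytope. For $K\ge3$, the polytope loses another polynomial factor to Algorithm 1.

**Robustness to model error:** The bounds in terms of $\tau$ do not assume that the anchors are valid. Any pair of sign matrices defines a population, namely the uniform law on its rows. Its latent moments are $\bar\mu$, and (1) is its objective at infinite sample size. The value $\tau^2$ is the top eigenvalue of the second-moment matrix of the anchor residuals, divided by $m$.

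**Corollary 5.** *On every such population, the three methods have squared error at order $K$ at most $C\tau^2\rho^{-2K}$, $C\tau^2\rho^{2-2K}$ and $C\tau^2\rho^{-2}$, respectively. For each method and each $N$ satisfying (2), some population with $\tau^2\le C/N$ has error at least $c$ times the corresponding table entry.*

The gaps can therefore persist with unlimited data when anchors are misspecified. With valid anchors and a smoothed law, Theorem 1 with $s=2^m$ shows that all relaxations are within a constant factor once $N$ is large. Halpern et al. observed this qualitative contrast between real and synthetic data.

## 7 Conclusion

With many weak anchors, global consistency is worth exactly one moment order to the estimator of Halpern et al. Small linear programs do not capture this gain, and from order three onward a different estimator does better.

Our results concern average error with symmetric anchors of equal strength, and the table is proved only in regime (2). We do not claim that the exponent of $\log s$ is sharp. Whether Theorem 3 also holds for Bayesian networks of bounded in-degree remains open.

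## A The estimator is a projection

**Standard inequalities:** We use the following, with $p\ge2$ and absolute constants.

- A polynomial $f$ of degree at most $K$ in uniform signs has $\|f\|_{L^p}\le(p-1)^{K/2}\|f\|_{L^2}$ (O'Donnell, Theorem 9.21).
- Centered i.i.d. variables satisfy $\|\sum_{t\le N}X_t\|_{L^p}\le C(\sqrt{pN}\|X_1\|_{L^2}+pN^{1/p}\|X_1\|_{L^p})$ (Rosenthal's inequality; Pinelis, 1994).
- An average of $N$ independent centered variables of subexponential norm at most $b$ is within $Cb(\sqrt{u/N}+u/N)$ of zero, except with probability $2e^{-u}$ (Bernstein's inequality; Vershynin, Theorem 2.8.1).
- An $N\times m$ matrix with independent centered entries of subgaussian norm at most $b$ has operator norm at most $Cb(\sqrt N+\sqrt m+u)$, except with probability $2e^{-u^2}$. For uniform signs and $N\le m$, its singular values lie in $\sqrt m\pm C(\sqrt N+u)$, with the same exceptional probability (Vershynin, Theorems 4.4.5 and 4.6.1).

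**Optimality condition:** Let $Z$ be uniform among the sets in (1), and let $x$ be a uniform sign vector. Put $u^Z(x)=\sum_{\emptyset\ne S\subseteq Z}u_Sx_S$ and

$$\langle u,v\rangle=\mathbb E_{Z,x}[u^Zv^Z]=\sum_kw_k\langle u,v\rangle_{(k)},\qquad w_k=\mathbb E\tbinom{|Z|}k\in[1/K,2^K].$$

Write $\|\cdot\|$ for the associated norm. Minimizing (1) means maximizing $\mathbb E_{Z,x}[(1+a^Z)\log(1+(R\nu)^Z)]$.

Given a minimizer $\hat\mu$, set $q=1+(R\hat\mu)^Z$ and $[u,v]=\mathbb E_{Z,x}[u^Zv^Z/q]$. Since $|q-1|\le C\rho$,

$$|[u,v]-\langle u,v\rangle|\le C\rho\|u\|\|v\|.\tag{3}$$

For any *comparator* $\nu\in\mathcal P$, put

$$d=\hat\mu-\nu,\qquad h=Rd,\qquad e=a-R\nu.$$

First-order optimality gives $\mathbb E_{Z,x}[(1+a^Z)h^Z/q]\ge0$. We have $\mathbb E_xh^Z=0$ and $1+a^Z-q=(e-h)^Z$. Hence

$$[h,h]\le[e,h].\tag{4}$$

It follows that $[e,e]\ge[h,h]+[e-h,e-h]$. By (3), for small $\rho_0$,

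$$\|h\|\le2\|e\|,\qquad\|a-R\hat\mu\|\le2\|e\|.\tag{5}$$

## B Small relaxations contain the noise: proof of Theorem 1

**Lemma 6.** *Let $\mathcal P\supseteq\mathcal M$ be any set of size $s\ge3$. There are vectors $c_1,\dots,c_s$ with $\sum_Sc_{l,S}^2\le C(\log s)^K$ such that $\mathcal P$ contains every $\nu$ satisfying $\sum_Sc_{l,S}\nu_S\ge-1$ for all $l$.*

*Proof.* Expectations here are over uniform $y$. For each $y$, choose $z(y)\ge0$ with $((y_S)_S,z(y))\in\mathcal L$. Rescale coordinates so that each $z_l$ has mean one or vanishes identically.

Put $M=4\cdot9^Ks$ and $B=\{y:\max_lz_l(y)>M\}$. Markov's inequality gives $\Pr(B)\le9^{-K}/4$. For $f$ of degree at most $K$,

$$\mathbb E[1_Bf^2]\le\Pr(B)^{1/2}\|f\|_{L^4}^2\le\tfrac12\mathbb Ef^2.$$

Let $\Pi$ be the orthogonal projection onto such polynomials. On this space, $Hf=\Pi(1_{B^c}f)$ is self-adjoint with spectrum in $[1/2,1]$.

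Given $\nu$, set $f_\nu=\sum_{S\neq\emptyset}\nu_Sy_S$ and $L=1+1_{B^c}H^{-1}f_\nu$. Then $\Pi L=1+f_\nu$, so $\mathbb EL=1$ and $\mathbb E[Ly_S]=\nu_S$. Thus $(\nu,\mathbb E[Lz])\in\mathcal L$, and it remains to check that $\mathbb E[Lz]\ge0$. For nonzero $z_l$,

$$\mathbb E[Lz_l]=1+\mathbb E[f_\nu\,H^{-1}\Pi b_l],\qquad b_l=1_{B^c}z_l.$$

Let $c_l$ consist of the nonconstant coefficients of $H^{-1}\Pi b_l$. Since $0\le b_l\le M$ and $\mathbb Eb_l\le1$, Hölder's inequality and hypercontractivity give

$$\|\Pi b_l\|_{L^2}^2=\mathbb E[b_l\Pi b_l]\le M^{1/p}p^{K/2}\|\Pi b_l\|_{L^2}.$$

Take $p=\log M$. ∎

**Lemma 7.** *Let $\mathcal P$ be as in Lemma 6, let $\lambda\in(0,1]$, and put $\bar\epsilon_S=\frac1N\sum_t\epsilon_{t,S}$. If $N\lambda^{2K}\ge C(\log s)^{K+1}$, then $\Delta=(\lambda^{-|S|}\bar\epsilon_S)_S$ lies in $\mathcal P$ with probability at least $0.99$.*

*Proof.* Each $\sum_Sc_{l,S}\Delta_S$ is an average of i.i.d. centered polynomials of degree at most $K$. Their standard deviation is $\sigma\le C\lambda^{-K}(\log s)^{K/2}$. Take $p=\log(100s)$. By Rosenthal's inequality and hypercontractivity, the average has $L^p$ norm at most

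$$C\sigma\sqrt{p/N}\,\big(1+p^{(K+1)/2}N^{1/p-1/2}\big).$$

The hypothesis gives $N\ge p^{K+1}$, so the bracket is at most $1+p^{(K+1)/p}\le C$. With a large enough constant in the hypothesis, the whole expression is at most $\exp(-1)$. By Markov's inequality, each condition in Lemma 6 fails with probability at most $1/(100s)$. ∎

*Proof of Theorem 1.* Part 1 is (5) with $\nu=\mu$. For part 3, the anchors are themselves uniform signs. Lemma 7 then makes $R^{-1}a$ feasible, and (5) applies with $e=0$.

For part 2, define an affine map, taking empty moments to be one:

$$\Phi(\nu)_S=\sum_{T\subseteq S}\gamma^{|T|}\nu_T\,\mu_{S\setminus T}.$$

This map sends $\mathcal M$ into $\mathcal M$: in the smoothing step, take the replacement coordinates from an independent vector with moments $\nu$. So $\Phi^{-1}(\mathcal P)$ contains $\mathcal M$ and has size $s$. By Lemma 7 with $\lambda=\gamma\rho$, the event $\mathcal E=\{\Phi(\Delta)\in\mathcal P\}$ has probability at least $0.99$.

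For the comparator $\Phi(\Delta)$,

$$e_S=\frac1N\sum_t\Big(A_{t,S}-\sum_{T\subseteq S}\epsilon_{t,T}(R\mu)_{S\setminus T}\Big).$$

The summands are i.i.d., centered and bounded by $C$. A summand is $O(\rho)$ unless some anchor in $S$ copies its parent, which has probability at most $K\rho$. Hence $\mathbb E\|e\|^2\le C\rho/N$, and (5) gives

$$\mathbb E\big[1_{\mathcal E}\|a-R\hat\mu\|_{(K)}^2\big]\le C\rho/N.$$

Each $(a-R\mu)_S$ has second moment at least $(1-\rho^2)/N$. As $N\ge16$, its fourth moment is at most $4/N^2$. Cauchy–Schwarz on $\mathcal E^c$ yields

$$\mathbb E\big[1_{\mathcal E}\|a-R\mu\|_{(K)}^2\big]\ge(0.8-\rho^2)/N.$$

For small $\rho_0$, the triangle inequality now gives $\rho^{2K}\,\mathbb E\|\hat\mu-\mu\|_{(K)}^2\ge1/(2N)$. ∎

## C The polytope rejects products of errors: proof of Theorem 2

**Splitting the noise:** Write $A_t=\rho\theta_t+\xi_t$ with $\theta_t\in[-1,1]^m$. Here $\theta_t=Y_t$; Appendix D uses another choice. Expanding the products gives

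$$a=R\bar\theta+V+W,\qquad\bar\theta_S=\tfrac1N\textstyle\sum_t\theta_{t,S}.$$

The vector $V$ collects terms with exactly one factor of $\xi$, and $W$ collects terms with at least two. In particular, $W$ vanishes at order one. Define

$$\|W\|_\square=\max\big|\mathbb E_{i_1,\dots,i_k}\big[W_{\{i_l:l\in T\}}f_1(i_1)\cdots f_k(i_k)\big]\big|.$$

The indices are uniform and distinct. The maximum is over $k\le K$, nonempty $T\subseteq[k]$ and $f_l\in\{\pm1\}^m$.

**Lemma 8.** *For $\theta=Y$ and arbitrary sign matrices, $\|V\|_{(k)}\le C\rho^{k-1}\tau$ and $\|W\|_\square\le C\tau^2$.*

*For general $\theta$, suppose that the pairs $(\theta_t,A_t)$ are i.i.d., and that the $\xi_{ti}$ are independent and centered given $\theta$. Then*

$$\mathbb E\|V\|_{(k)}^2\le \frac{C\rho^{2k-2}}N,\qquad \mathbb E\|W\|^2\le \frac CN,\qquad\mathbb E\|W\|_\square\le C\Big(\frac1N+\frac1{\sqrt{Nm}}\Big).$$

*Proof.* Let $D$ be any $N\times m$ matrix, let $k\le m/2$, and let $|b_t(i_2,\dots,i_k)|\le1$. Fixing $i_2,\dots,i_k$ and summing over $i_1$ gives

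$$\mathbb E_{i_1,\dots,i_k}\Big(\frac1N\sum_tD_{ti_1}b_t(i_2,\dots,i_k)\Big)^2\le\frac{2\|D\|_{\rm op}^2}{Nm}.\tag{6}$$

Taking $D=\xi$ proves the deterministic bound on $V$.

Each expression in $\|W\|_\square$ is an average $\frac1N\sum_tX_t$ over rows. Replacing distinct indices by independent ones changes $X_t$ by at most $C/m$. Each term then factors into bounded inner products, at least two of which involve $\xi_t$. Therefore

$$|X_t|\le C/m+C\textstyle\sum_l\langle\xi_t,f_l\rangle_{(1)}^2.$$

For $\theta=Y$, the average of the right side is at most $C(1/m+\tau^2)$. Also $\tau^2\ge(1-\rho)^2/m$, by looking at one column. This proves the deterministic bound on $W$.

In the random case, the $X_t$ are i.i.d. and centered. By Hoeffding's inequality and the last display, they have subexponential norm at most $C/m$. Bernstein's inequality and a union bound over $C2^{Km}$ choices give the bound on $\mathbb E\|W\|_\square$. The other two bounds are variances of averages of bounded centered terms. ∎

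**Lemma 9.** *If $\hat\mu,\nu\in\mathcal M$, then $|[W,h]|\le C\rho^2\|W\|_\square$. More precisely,*

$$[W,h]=w_2\rho^2\,\mathbb E_{i\ne j}\big[W_{ij}(d_{ij}-2d_i\hat\mu_j)\big]+O(\rho^3\|W\|_\square).$$

*Proof.* Condition on $|Z|=k$, order $Z$ at random, and identify its subsets with sets of positions. Expand $1/q$ as a geometric series. Then $h^Z/q$ is a sum of terms

$$(-1)^n\rho^{\ell}\,d_{T_0}\hat\mu_{T_1}\cdots\hat\mu_{T_n}\,x_T.$$

Here the $T_j$ are nonempty, $\ell=\sum_j|T_j|$, and $T$ is their symmetric difference. Multiplying by $W^Z$ and averaging over $x$ replaces $x_T$ by $W_T$, or by zero if $|T|\le1$.

Both $\hat\mu$ and $\nu$ come from distributions. Using an independent draw for each factor, $d_{T_0}\hat\mu_{T_1}\cdots\hat\mu_{T_n}$ is a difference of two averages of sign products $f_1(i_1)\cdots f_k(i_k)$. So the term contributes at most $2\rho^\ell\|W\|_\square$ in absolute value.

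There are at most $2^{K\ell+1}$ terms with a given $\ell$, so those with $\ell\ge3$ sum to the stated remainder. The surviving terms with $\ell\le2$ consist of one pair or two distinct singletons. They give the main term. ∎

**Moving the means:** Let $\nu\in\mathcal M$ and $u\in[-1,1]^m$. Draw from a law with moments $\nu$. Independently for each $i$, overwrite coordinate $i$ by $\sigma_i=\operatorname{sign}(u_i-\nu_i)$ with probability

$$p_i=|u_i-\nu_i|/(1-\sigma_i\nu_i),$$

taking $p_i=0$ if $u_i=\nu_i$. The result has means $u$, and coordinate $i$ changes with probability $|u_i-\nu_i|/2$. Its moments $\nu'\in\mathcal M$ therefore satisfy

$$\|\nu'-\nu\|_{(k)}\le k\|u-\nu\|_{(1)}.\tag{7}$$

*Proof of Theorem 2.* Take $\theta=Y$, so that $\bar\theta=\bar\mu$. Put

$$\eta^2=\|W\|_\square+\max_k\rho^{2-2k}\|V\|_{(k)}^2.$$

First use the comparator $\bar\mu$. By (4) and Lemma 9, $\|h\|^2\le C\eta\|h\|+C\rho^2\eta^2$. Hence $\|\hat\mu-\bar\mu\|_{(1)}\le C\eta/\rho$.

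Next use the comparator $\nu$ obtained by moving the means of $\bar\mu$ to those of $\hat\mu$. By (7), $\|\nu-\bar\mu\|_{(k)}\le C\eta/\rho$. Consequently $e=V'+W$, where $\|V'\|_{(k)}\le C\rho^{k-1}\eta$.

Now $h$ vanishes at order one, so (3) gives $|[V',h]|\le C\rho\eta\|h\|$. By (4) and Lemma 9,

$$\|h\|^2\le C\rho\eta\|h\|+C\rho^2\eta^2.$$

Thus $\|h\|\le C\rho\eta$, and $\|\hat\mu-\bar\mu\|_{(k)}\le C\rho^{1-k}\eta$ for $k\ge2$. Both claims follow from Lemma 8 and $\mathbb E\|\bar\mu-\mu\|_{(k)}^2\le1/N$. ∎

## D The polytope overfits at order two: proof of Theorem 3

The case $K=2$ follows from the lower bound in Theorem 4, so assume $K\ge3$.

### D.1 Two mixing laws

We use interlacing laws from classical moment theory (Karlin and Studden, 1966).

**Lemma 10.** *For all small $\delta>0$ there are laws $\alpha,\beta$ on $[-1,1]$ such that:*

1. *their moments agree through order $K-1$;*
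2. *$\mathbb E_\alpha|x|\le C\delta$, and $g:=\mathbb E_\alpha|x|-\mathbb E_\beta|x|\ge\max(c\delta,\mathbb E_\alpha x^2)$;*
3. *for some $\varepsilon_0=\varepsilon_0(\delta,K)>0$, every law $\pi$ on $[-1,1]$ with $\mathbb E_\pi|x|\le\mathbb E_\alpha|x|-g/4$ differs from $\alpha$ by at least $\varepsilon_0$ in some moment of order at most $K$.*

*Proof.* Take the nodes $x_0=-1$, $x_K=1$, and $x_l=(l-2)\delta$ for $1\le l<K$. Put $\omega_l=\prod_{j\ne l}|x_l-x_j|^{-1}$. Lagrange interpolation gives $\sum_l(-1)^l\omega_lx_l^k=0$ for $0\le k<K$.

In particular, the odd and even weights have the same sum $\Omega$. Let $\alpha$ put mass $\omega_l/\Omega$ on $x_l$ for odd $l$, and let $\beta$ do the same for even $l$. This proves part 1.

As $\delta\to0$, the interior weights and $\Omega$ have order $\delta^{2-K}$, while $\omega_0,\omega_K\to1/2$. Hence $\mathbb E_\alpha|x|\le C\delta$. The means agree and only $x_0,x_1$ are negative, so $g=2(\delta\omega_1-\omega_0)/\Omega$. For $K\ge4$, this has order $\delta$, while $\mathbb E_\alpha x^2=O(\delta^2)$. For $K=3$,

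$$g=\frac1{(1+\delta)\Omega},\qquad\mathbb E_\alpha x^2=\mathbb E_\beta x^2=\frac1{2(1-\delta)\Omega}.$$

This proves part 2.

Consider $\prod_{l<K,\ l\text{ odd}}(x-x_l)^2$, multiplied by $1-x$ if $K$ is odd. This polynomial has degree $K$, is nonnegative on $[-1,1]$, and vanishes exactly on the support of $\alpha$. Any law with the same first $K$ moments as $\alpha$ is therefore supported there, and equals $\alpha$ by interpolation. Part 3 follows from weak compactness. ∎

### D.2 The hard distribution

Fix $\delta$ small in terms of $K$. Below, $C$ does not depend on $\delta$. It suffices to prove the bound along every sequence with $\rho\to0$, $N/m\to0$ and $N\ge\rho^{2-2K}\log m$. The symbols $o_P$ and $O_P$ refer to such a sequence.

Let $J=\lceil(N\rho^{2K-2})^{1/(K-1)}\rceil$. Then

$$J\le\sqrt N,\qquad N\rho^{2K-2}\le J^{K-1}\le CN\rho^{2K-2}.\tag{8}$$

Choose $J$ disjoint blocks of $\lfloor\delta^2m/J\rfloor$ coordinates. They cover a fraction $\kappa\to\delta^2$ of all coordinates, and the block size tends to infinity.

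Let $\theta$ be zero outside the blocks and constant on each block, with independent block values drawn from $\alpha$. Given $\theta$, let the $Y_i$ be independent with means $\theta_i$. This defines $P$. We use the splitting of Appendix C with this $\theta$, to which the second half of Lemma 8 applies.

### D.3 How well a distribution can fit the noise

Put $\psi(y)=\sum_t\langle\epsilon_t,y\rangle_{(1)}^2$. Given $\theta$, the entries of $\xi-\epsilon$ are independent and centered. They are bounded by $3$, and by $\rho$ except with probability $\rho$. Their subgaussian norm therefore tends to zero. The matrix bounds of Appendix A give

$$\|\xi-\epsilon\|_{\rm op}=o_P(\sqrt m),\qquad\|\epsilon\|_{\rm op}=(1+o_P(1))\sqrt m.$$

Recall that $W_{ij}=\frac1N\sum_t\xi_{ti}\xi_{tj}$. Restoring the diagonal $i=j$ in the next two expressions costs $O(N/m)$. So, uniformly over $y\in\{\pm1\}^m$ and $f,f'\in[-2,2]^m$,

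$$N\,\mathbb E_{i\ne j}[W_{ij}y_iy_j]=\psi(y)+o_P(1),\qquad N\,|\mathbb E_{i\ne j}[W_{ij}f_if'_j]|\le\|f\|_{(1)}\|f'\|_{(1)}+o_P(1).\tag{9}$$

Let $\bar y_j$ be the average of $y$ on block $j$, and put $\phi(y)=\frac1J\sum_j|\bar y_j|$. We claim that, uniformly over sign vectors,

$$\psi(y)\le1-2\kappa\phi(y)+C\kappa^2+o_P(1).\tag{10}$$

Let $\sigma_i$ be the sign of $\bar y_j$ on block $j$, with ties set to $+1$, and zero outside the blocks. Then $\langle y,\sigma\rangle_{(1)}=\kappa\phi(y)$. Taking the supremum over Euclidean unit vectors $z\in\mathbb R^N$,

$$\sqrt{\psi(y)}+\kappa\phi(y)\le\sup_z\frac1m\sum_i\Big|\sum_tz_t\epsilon_{ti}+\sigma_i\Big|.$$

For fixed $z$ and $\sigma$, the summands are independent and uniformly subgaussian. Their average exceeds its mean by $u$ with probability at most $\exp(-cu^2m)$. Take a union bound over the $2^J$ sign patterns and a $u$-net of at most $(3/u)^N$ unit vectors. The average is Lipschitz in $z$ with constant $\|\epsilon\|_{\rm op}/\sqrt m$. Since $J\le N=o(m)$, it is uniformly at most its mean plus $o_P(1)$.

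The variable $G=\sum_tz_t\epsilon_{t1}$ is symmetric with $\mathbb EG^2=1$. So the mean equals

$$\mathbb E\big[(1-\kappa)|G|+\kappa\max(|G|,1)\big]=\mathbb E\big[|G|+\kappa(1-|G|)_+\big]\le\mathbb E\,\frac{1+G^2+\kappa^2}2=1+\frac{\kappa^2}2.$$

The inequality uses $2\kappa(1-|G|)_+\le\kappa^2+(1-|G|)^2$. Rearranging and squaring proves (10).

### D.4 A competitor

Hold the sample and $\epsilon$ fixed. Draw $\theta'$ in the same way as $\theta$, with $\beta$ in place of $\alpha$. Independently draw a uniform row index $t$ and a uniform sign $\varsigma$. Then draw independent signs $y_i$ with means

$$\theta'_i+\varsigma(1-|\theta'_i|)\epsilon_{ti}\in[-1,1].$$

The resulting moments are

$$\nu^0_S=\sum_{T\subseteq S,\ |T|\text{ even}}\bar\epsilon_T\ \mathbb E\Big[\theta'_{S\setminus T}\prod_{i\in T}(1-|\theta'_i|)\Big].$$

The term $T=\emptyset$ equals $\mu_S$ unless $S$ consists of $K$ elements of one block. Such sets form a fraction at most $\kappa^KJ^{1-K}$ of all $K$-sets. For $T\ne\emptyset$, we have $\mathbb E\bar\epsilon_T^2=1/N$. Thus $\nu^0_i=\mu_i$, and by (8),

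$$\|\nu^0-\mu\|_{(k)}\le O_P(N^{-1/2})+1_{\{k=K\}}\,2\kappa^{K/2}\rho^{1-K}N^{-1/2}.\tag{11}$$

Put $\zeta_i=a_i/\rho-\mu_i$. Since $N\ge\rho^{-4}\log m$, Hoeffding's inequality gives $\max_i|\zeta_i|=o_P(1)$. Also $|\mu_i|\le1/2$. With probability tending to one, we can therefore move the means of $\nu^0$ to $a_i/\rho$, with $p_i\le2|\zeta_i|$. Let $Q$ be the resulting law, and use its moments $\nu$ as the comparator.

By Jensen's inequality over the joint draw of $(t,\varsigma,y)$,

$$\mathbb E_Q\psi\ge\big(\mathbb E\,\varsigma\langle\epsilon_t,y\rangle_{(1)}\big)^2\ge1-2\kappa\,\mathbb E_\beta|x|-o_P(1).\tag{12}$$

Indeed, the inner expectation equals $1-\kappa\mathbb E_\beta|x|$ before the means are moved, and moving them changes it by at most $\max_i|\zeta_i|$.

We next bound $e-W=V+R(\bar\theta-\nu)$. We have $\|\bar\theta-\mu\|=O_P(N^{-1/2})$ and $\mathbb E\|\zeta\|_{(1)}^2\le1/(N\rho^2)$. Since $V_{ij}=\frac\rho N\sum_t(\xi_{ti}\theta_{tj}+\xi_{tj}\theta_{ti})$, Lemma 10 gives

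$$\mathbb E\|V\|_{(2)}^2\le2\kappa\,\mathbb E_\alpha[x^2]\,\rho^2/N\le2\kappa g\rho^2/N.$$

By Markov's inequality, with probability at least $0.4$ both

$$\|V\|_{(2)}^2\le4\kappa g\rho^2/N\quad\text{and}\quad\|\zeta\|_{(1)}^2\le10/(N\rho^2).$$

Work on this event, and consider each order.

- **Order one.** Here $e-W=0$ by construction.
- **Order two.** The overwriting rule gives
$$|\nu_{ij}-\mu_{ij}|\le|\nu^0_{ij}-\mu_{ij}|+p_i(|\mu_j|+|\mu_{ij}|)+p_j(|\mu_i|+|\mu_{ij}|)+p_ip_j.$$
Both $|\mu_j|$ and $|\mu_{ij}|$ are at most $C\delta$, and vanish unless $j$ lies in a block. Hence
$$\|e-W\|_{(2)}\le\big(2\sqrt{\kappa g}+C\delta\sqrt\kappa+o_P(1)\big)\rho/\sqrt N.$$
- **Orders $k\ge3$.** Lemma 8, (7) and (11) give $\|e-W\|_{(k)}\le(2\kappa^{K/2}+o_P(1))\rho/\sqrt N$.

Now $g\ge c\delta$ and $\kappa\le\delta^2$. For small fixed $\delta$, these bounds and (3) show that, with probability at least $0.4-o(1)$,

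$$[e-W,e-W]\le5w_2\kappa g\rho^2/N.\tag{13}$$

### D.5 The error appears at order $K$

Work on the event (13). By (4) and completing the square,

$$-[W,h]\le[e-W,h]-[h,h]\le\tfrac14[e-W,e-W]\le\tfrac54w_2\kappa g\rho^2/N.$$

Let $\hat Q$ be a law with moments $\hat\mu$. Lemma 8 gives $\|W\|=O_P(N^{-1/2})$ and $\|W\|_\square=O_P(1/N)$. By (5), $\|d\|_{(1)}=O_P(1/(\rho\sqrt N))=o_P(1)$. Lemma 9 and (9) therefore yield

$$-[W,h]=\frac{w_2\rho^2}N\big(\mathbb E_Q\psi-\mathbb E_{\hat Q}\psi+o_P(1)\big).$$

Substituting (10) and (12),

$$2\kappa\big(\mathbb E_{\hat Q}\phi-\mathbb E_\beta|x|\big)\le\tfrac54\kappa g+C\kappa^2+o_P(1).$$

For small $\delta$, it follows that $\mathbb E_{\hat Q}\phi\le\mathbb E_\alpha|x|-g/4$ with probability at least $0.4-o(1)$.

Let $\pi$ be the law of $\bar y_j$ for $y\sim\hat Q$ and uniform $j$. By Lemma 10, its $k$th moment differs from that of $\alpha$ by at least $\varepsilon_0$ for some $k\le K$.

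Up to $o(1)$, this difference is the average of $\hat\mu_S-\mu_S$ over the $k$-sets lying inside a block. These sets form a fraction $(1-o(1))\kappa^kJ^{1-k}$ of all $k$-sets. Jensen's inequality and (8) give

$$\|\hat\mu-\mu\|_{(k)}^2\ge\tfrac12\varepsilon_0^2\kappa^KJ^{1-K}\ge c'\rho^{2-2K}/N,$$

where $c'>0$ depends only on $\delta$ and $K$.

At every order below $K$, the squared error is $O_P(\rho^{4-2K}/N)$. This follows from Theorem 1 at order one and Theorem 2 at the other orders. So, except with vanishing probability, the order just found is $K$. The last display therefore holds at $k=K$ with probability at least $0.4-o(1)$. Since $\delta$ depends only on $K$, the theorem follows. ∎

## E Denoising is optimal: proof of Theorem 4

The true matrix $Y$ is feasible in Algorithm 1, so $\|\tilde Y-Y\|_{\rm op}\le2\tau\sqrt{Nm}/\rho$. Telescope $\prod_l\tilde Y_{ti_l}-\prod_lY_{ti_l}$ into $k$ terms. Each has one factor from $\tilde Y-Y$, and its other factors lie in $[-1,1]$. Inequality (6) gives

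$$\|\tilde\mu-\bar\mu\|_{(k)}\le2\sqrt2\,k\tau/\rho.$$

Under the anchor model, $\mathbb E\tau^2$ is at most an absolute constant times $1/N+1/m$, and $\mathbb E\|\bar\mu-\mu\|_{(k)}^2\le1/N$. This proves the upper bounds.

For the lower bound, put $\varepsilon=1/(8\rho\sqrt N)\le1/8$. Let $P$ be a product law whose means $\theta_i$ are drawn independently and uniformly from $\{1/2\pm\varepsilon\}$. The posterior is a product law over the $\theta_i$.

The two possible laws of column $i$ have KL divergence at most $8N\rho^2\varepsilon^2=1/8$. By Pinsker's inequality, every test between them errs with probability at least $3/8$. The expected posterior variance of $\theta_i$ is thus at least $3\varepsilon^2/8$.

For $i\in S$ and $|S|=K$, the posterior variance of $\theta_S$ is at least $(3/8)^{2K-2}$ times that of $\theta_i$. So the Bayes risk is at least $c/(N\rho^2)$. ∎

## F Misspecified anchors: proof of Corollary 5

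Telescoping and (6) give $\|a-R\bar\mu\|\le C\tau$. The first upper bound is then (5) with comparator $\bar\mu$. The other two are in Theorems 2 and 4.

For the lower bounds, fix one of the methods and a law $P$ on which its risk $r$ has the order shown in the table. The event $\mathcal E=\{\tau^2\le C/N\}$ fails with probability at most $2\exp(-m)\le1/N$. Squared errors are at most $4$, and $\mathbb E\|\bar\mu-\mu\|_{(K)}^2\le1/N$. Hence

$$\mathbb E\big[1_{\mathcal E}\|\hat\mu-\bar\mu\|_{(K)}^2\big]\ge r/2-5/N\ge r/4,$$

because $r\ge c/(N\rho^2)$ and $\rho_0$ is small. Some sample in $\mathcal E$ therefore has error at least $r/4$. Take the uniform law on its rows as the population. ∎
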